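# Convergence of the Neural Tangent Hierarchy from the Kernel Regime to Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural tangent kernel is the first member of an infinite hierarchy of tensors that describes gradient-flow training exactly. Truncating this hierarchy is a standard way to go beyond the kernel approximation. However, existing error bounds fix the order of truncation and require kernel scaling, so they do not say whether the hierarchy converges or whether it can describe feature learning. We answer both questions for networks of any fixed depth with bounded analytic activations.

Let $n$ be the width and $\varepsilon$ the strength of feature learning, so that $\varepsilon=n^{-1/2}$ in the kernel parameterisation and $\varepsilon$ is constant in the maximal update parameterisation. We prove that truncation at order $k$ has error $O\big((C\varepsilon\sqrt{\min\{k,\log n\}})^k\big)$, uniformly in time, whenever the base of this power is small. Hence the hierarchy converges at finite width if $\varepsilon\lesssim1/\sqrt{\log n}$, and for small constant $\varepsilon$ it attains error $e^{-c/\varepsilon^2}$ independently of the width. A tanh network with one hidden layer shows that the threshold and the dependence on $k$ are sharp. We also prove geometric convergence of Taylorised training for deep networks.

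## 1 Introduction

A sufficiently wide network in the kernel parameterisation trains like a linear model whose kernel, the neural tangent kernel (NTK), stays fixed [1]. At finite width the kernel moves. In the maximal update parameterisation (μP) it moves even at infinite width [2], and this movement is what is meant by feature learning.

The movement of the kernel is governed by a third-order tensor, whose movement is governed by a fourth-order tensor, and so on. This system is the neural tangent hierarchy (NTH) [3, 4]. Freezing its $k$th member gives a closed model of training that depends only on quantities computed at initialisation, with $k=1$ giving the NTK. Much of the theory of finite-width corrections rests on expansions of this kind.

The available guarantees hold for fixed $k$ as the width grows, in the kernel parameterisation. They leave open what happens to a given network as $k$ increases, and they give no information under μP. Analyticity of the activation does not settle the matter. A few neurons have unusually large backward signals, and a single such neuron can limit the radius of convergence of the whole network.

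We resolve this by running training over a Hilbert space of power series, with a cut-off on each neuron. We show that at radius $r$ the cut-off affects only an $e^{-c/r^2}$ fraction of the neurons. Comparing different radii then bounds every order of the hierarchy at once.

## 2 Related Work

Huang and Yau [3] introduced the NTH and bounded its truncation error for deep networks. Their bound is for fixed order, kernel scaling and a time horizon that grows with the width, and its constants depend on the order in an unspecified way. Dyer and Gur-Ari [4] obtained the same expansion using Feynman diagrams; see also [5]. Bordelon and Pehlevan [6] expand the infinite-width μP dynamics formally in the strength of feature learning, which is the reciprocal of the lazy-training scale of [7]. Yarotsky, Golikov and Gusev [8] use diagram expansions to derive explicit solutions of gradient flow. We know of no earlier bound on the deep NTH that is uniform in the order, or that covers μP.

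A second way to go beyond the NTK is to replace the network by its Taylor polynomial in the weights and train that instead [9, 10]. Bai et al. [10] observed geometric improvement with the order in deep networks. They proved an $O(n^{-k/2})$ error bound for two-layer networks at fixed order and over a fixed time interval.

Our proofs use several known devices. The expansion in iterated integrals is the Chen–Fliess series [11]. Shilton et al. [12] propagate untruncated power series through the layers of a network and control them in scaled Hilbert norms, as we do. Deleting one neuron is a leave-one-out argument, as used for gradient descent in [13]. Deriving coefficient bounds from exponentially accurate analytic approximations is classical in the theory of Gevrey asymptotics [14].

## 3 Notations

For vectors of length $n$ we write $\langle v,w\rangle=\frac1n\sum_iv_iw_i$ and $\|v\|^2=\frac1n\sum_i|v_i|^2$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_F,\|\cdot\|_{\rm op}$ are unnormalised, and $\odot$ is the entrywise product. For a kernel matrix, $|K|$ is the largest absolute entry.

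Layers are indexed by $j$, neurons by $i$ and inputs by $b,c$. In estimates, $C$ and $c$ denote positive constants that depend only on the activation and the depth, and may change from line to line.

## 4 Background

### 4.1 The Neural Tangent Hierarchy

Let $x_1,\dots,x_N$ be training inputs with labels $y_1,\dots,y_N$, and let $x_0$ be a test input. Write the output on $x_b$ as $f_b=\phi_b(\theta)/\varepsilon$. Let $V_b$ be the gradient of $\phi_b$, and let $K_{bc}$ be the inner product of $V_b$ and $V_c$. Gradient flow on the squared loss is
$$\dot\theta=\sum_{c=1}^Nv_cV_c(\theta),\qquad v_c=\frac{\varepsilon}{N}(y_c-f_c),\qquad\theta(0)=\theta_0.\tag{1}$$
Put $K^{(0)}=K$, and let $K^{(q+1)}_{\cdots c}$ be the derivative of $K^{(q)}_{\cdots}$ along $V_c$. The chain rule gives the hierarchy
$$\varepsilon\dot f_b=\sum_cK^{(0)}_{bc}v_c,\qquad\dot K^{(q)}_{\cdots}=\sum_cK^{(q+1)}_{\cdots c}\,v_c .$$
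The *truncation of order $k$* solves these equations from the same initial values with $K^{(k-1)}$ held constant. We denote its output by $\tilde f^{(k)}$.

It is useful to allow any integrable *control* $v:[0,t]\to\mathbb R^N$ in (1). Its *length* is $\|v\|_{L^1}=\int_0^t\|v\|_1$, and $\theta^v$ is the point it reaches. Define $\Lambda_0=K(\theta_0)$ and
$$\Lambda_q[v]_{bc}=\sum_{c_1,\dots,c_q}K^{(q)}_{bcc_1\cdots c_q}(\theta_0)\int_{t\ge t_1\ge\dots\ge t_q\ge0}v_{c_1}(t_1)\cdots v_{c_q}(t_q).$$
By repeated integration, the kernel of the truncation is $\sum_{q<k}\Lambda_q[\tilde v]$, where $\tilde v=\varepsilon(y-\tilde f^{(k)})/N$ is its own control. Likewise $\Lambda_q[v]$ is the $q$th Taylor coefficient of $\zeta\mapsto K(\theta^{\zeta v})$ at zero.

Neither $\theta^v$ nor $\Lambda_q[v]$ changes under reparameterisation of time. A control of length at most $\ell$ may therefore be replaced by $\ell u$, with $u$ in
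$$\mathcal U=\{u:[0,1]\to\mathbb R^N\ :\ \|u(t)\|_1\le1\text{ for all }t\}.$$

### 4.2 Taylorised Training

Taylorised training of order $k$ replaces each $\phi_b$ by its Taylor polynomial of degree $k$ about $\theta_0$, and runs (1) for the resulting model. We denote its output by $f^{[k]}$.

## 5 Setup and Assumptions

The network has $L$ hidden layers of width $n\ge3$ and parameters $\theta=(W^1,\dots,W^L,a)$:
$$z^1=W^1x,\qquad z^j=W^jh^{j-1},\qquad h^j=\sigma(z^j),\qquad\phi=\langle a,h^L\rangle.$$
Our assumptions are:

1. **Inputs:** $\|x_b\|_2\le1$ for all $b$.
2. **Activation:** there are $B,\kappa>0$ with $\sup_{\mathbb R}|\sigma^{(q)}|\le B\kappa^qq!$ for all $q\ge0$. This holds if $\sigma$ extends to a bounded holomorphic function on a strip. Examples are tanh, the logistic function, erf and sin.
3. **Initialisation:** the entries of $W_0^2,\dots,W_0^L$ are $\mathcal N(0,1/n)$ and those of $a_0$ are $\mathcal N(0,1)$, all independent. The matrix $W^1_0$ is arbitrary. If it is random, it is independent of the other weights and we condition on it.
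4. **Training:** the network follows (1), with gradients taken in the norm
$$\|\theta\|^2=\tfrac1n\|W^1\|_F^2+\sum_{j\ge2}\|W^j\|_F^2+\|a\|^2.$$

Let $\mathcal G$ be the event that $\|a_0\|\le2$ and $\|W_0^j\|_{\rm op}\le3$ for all $j\ge2$. Its probability is at least $1-Le^{-n/2}$ [15].

### 5.1 Gradient-Flow Training

In the variables $(W^1,\sqrt nW^2,\dots,\sqrt nW^L,a)$, equation (1) is Euclidean gradient flow with learning rate $n\varepsilon^2$. Thus $\varepsilon=n^{-1/2}$ is the NTK parameterisation, and constant $\varepsilon$ is μP.

The backward pass is $g^L=a$, $d^j=\sigma'(z^j)\odot g^j$ and $g^{j-1}=W^{j\top}d^j$. With the convention $\langle h^0_b,h^0_c\rangle=x_b^\top x_c$,
$$V_b=\Big(d_b^1x_b^\top,\ \big(\tfrac1nd_b^jh_b^{j-1\top}\big)_{j\ge2},\ h_b^L\Big),\qquad K_{bc}=\langle h_b^L,h_c^L\rangle+\sum_{j=1}^L\langle d_b^j,d_c^j\rangle\langle h_b^{j-1},h_c^{j-1}\rangle.$$

## 6 Analysis of the Hierarchy

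We first study arbitrary controls, and then return to the control produced by training. All proofs are in the appendices.

### 6.1 Contribution 1: Training over Power Series

Let $\mathcal A$ be the Hilbert space of real power series $\alpha=\sum_q\alpha_q\zeta^q$ with norm
$$|\alpha|^2=\sum_q(1+q)^2\alpha_q^2.$$
Vectors and parameters with entries in $\mathcal A$ are normed as before, using this norm on the entries.

The space $\mathcal A$ is closed under multiplication, so the forward and backward passes make sense in it. Because it is a Hilbert space, a real matrix acts on $\mathcal A^n$ with its usual operator norm. For the same reason, the radial projection $\Pi_m$ onto the ball of radius $m$ is 1-Lipschitz.

Put $\rho=1/(6\kappa)$ and $P\alpha=\alpha_0+\Pi_\rho(\alpha-\alpha_0)$. The maps $\sigma\circ P$ and $\sigma'\circ P$ are bounded and Lipschitz on $\mathcal A$ (Appendix A). Given levels $m_1\ge\dots\ge m_L$, the *cut-off network* has parameters with entries in $\mathcal A$, and uses
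$$h^j=\sigma(Pz^j),\qquad d^j=\sigma'(Pz^j)\odot\Pi_{m_j}g^j.$$
The equations for $z^j$ and $g^j$ are unchanged.

Fix a radius $r>0$, an element $\xi\in\mathcal A$ and linear maps $\Theta,\Theta':\mathcal A\to\mathcal A$. We require $\xi,\Theta,\Theta'$ to have norm at most $3$, and we apply the maps entrywise. For $u\in\mathcal U$ the *cut-off flow* is
$$\dot\theta=\sum_bu_bF_b(\theta),\qquad\theta(0)=(W_0^1,\dots,W_0^L,r\xi a_0),\tag{2}$$
$$F_b=\Big(\Theta(d_b^1x_b^\top),\ \big(\Theta(\tfrac1nd_b^jh_b^{j-1\top})\big)_{j\ge2},\ r^2\Theta'h_b^L\Big).$$

Our main case is the *standard choice*: $\xi=\zeta$, $\Theta$ the identity, and $\Theta'$ multiplication by $\zeta^2$. Without the cut-offs, this is the flow with control $r\zeta u$, written with the readout weights multiplied by $r\zeta$.

**Lemma 1.** There are levels $m_j$ and a radius $r_0>0$, depending only on $\sigma$ and $L$, with the following property. For each $r\le r_0$ and each fixed $(\xi,\Theta,\Theta')$, the initial weights determine a number $\beta(r)\ge0$ and a set of *exceptional* neurons such that, on $\mathcal G$:

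1. At every other neuron the cut-offs act as the identity, for all $u\in\mathcal U$, all times and all inputs.
2. There are at most $Cn\beta(r)$ exceptional neurons, and $\|g^j-\Pi_{m_j}g^j\|^2\le\beta(r)$ throughout the flow.
3. Either $\beta(r)=0$ or $\beta(r)\ge c/n$.

Moreover $\mathbb E[\beta(r)\mathbf 1_{\mathcal G}]\le\exp(CN-c/r^2)$.

For the standard choice, fix $u$ and a pair of inputs, and define at time $1$
$$H_r=r^2\zeta^2\langle h_b^L,h_c^L\rangle+\sum_j\langle d_b^j,d_c^j\rangle\langle h_b^{j-1},h_c^{j-1}\rangle\in\mathcal A.$$

**Lemma 2.** On $\mathcal G$, for $0<\ell\le r\le r_0$, we have $|H_r|\le C$ and
$$|H_{r/2}(\zeta)-H_r(\zeta/2)|+|\ell^2K_{bc}(\theta^{\ell u})-H_r(\ell/r)|\le C\min\{1,\sqrt{\beta(r)}\}.$$

The first term is a norm in $\mathcal A$ and compares neighbouring radii. The second is an absolute value and compares the cut-off flow with the actual network.

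### 6.2 Contribution 2: Remainder Bounds at Every Order

Fix $\delta\in(0,1)$ and put $\nu=N+\log(1/\delta)$. For a sufficiently large constant $C_0=C_0(\sigma,L)\ge1/r_0$, define
$$\Gamma_k=C_0\,\nu^{3/2}\sqrt{\min\{k,\log n\}},\qquad1\le k\le\infty.$$

**Theorem 1.** With probability at least $1-\delta-Le^{-n/2}$, the event $\mathcal G$ holds and, simultaneously for all $k\ge1$ and all controls $v$ of length $\ell\le r_0$,
$$\Big|K(\theta^v)-\sum_{q<k}\Lambda_q[v]\Big|\le(\Gamma_k\ell)^k.$$

The uniformity in $v$ matters, because the control produced by training depends on all of the initial weights.

### 6.3 Contribution 3: Accuracy over the Whole of Training

Fix $R>0$ and $\lambda\in(0,1]$. We impose the usual conditions on the initial residual and the initial kernel:
$$\frac1N\sum_{b=1}^N(y_b-f_b(0))^2\le R^2,\qquad\frac1N\big(K_{bc}(\theta_0)\big)_{b,c=1}^N\succeq\lambda I.\tag{3}$$

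**Theorem 2.** Suppose that (3) and the event of Theorem 1 hold. For every $k\ge1$ with $200\,\Gamma_k\varepsilon R\le\lambda^2$, the truncation of order $k$ exists for all time, and
$$\sup_{t\ge0}\ \max_{0\le b\le N}\big|f_b(t)-\tilde f_b^{(k)}(t)\big|\le\frac{CR}{\lambda^2}\Big(\frac{2\Gamma_k\varepsilon R}{\lambda}\Big)^k.$$

Treating $N,\delta,R$ and $\lambda$ as constants, note that:

- **The hierarchy converges at finite width.** If $\varepsilon\le c/\sqrt{\log n}$, the hypothesis holds for every $k$. The truncations then converge geometrically to the trained network, uniformly in time.
- **The kernel parameterisation is covered with room to spare.** For $\varepsilon=n^{-1/2}$ the error is $O\big((C\min\{k,\log n\}/n)^{k/2}\big)$. For fixed odd $k$, [3] gains a further factor of about $n^{-1/2}$ from a cancellation at initialisation, which we do not track.
- **The hierarchy describes feature learning to exponential accuracy.** For a small constant $\varepsilon$, the order $k=\lfloor c/\varepsilon^2\rfloor$ satisfies the hypothesis and gives error $O(e^{-c/\varepsilon^2})$. Neither the order nor the error depends on the width.

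A different choice of $(\xi,\Theta,\Theta')$ gives the corresponding result for Taylorised training.

**Theorem 3.** Suppose that $200\,\Gamma_\infty\varepsilon R\le\lambda^2$. For each $k\ge1$, with probability at least $1-\delta-Le^{-n/2}$, condition (3) implies
$$\sup_{t\ge0}\ \max_{0\le b\le N}\big|f_b(t)-f_b^{[k]}(t)\big|\le\frac{CR}{\lambda^2}\Big(\frac{2\Gamma_\infty\varepsilon R}{\lambda}\Big)^k.$$

## 7 Application - Sharpness for tanh Networks

Take $L=N=1$, $\sigma=\tanh$, a scalar input $x_1=1$, label $y_1=1$ and $\varepsilon\le1/2$. Let
$$e_k=\sup_{0\le t\le1}\big|f_1(t)-\tilde f_1^{(k)}(t)\big|,$$
with $e_k=\infty$ if the truncation blows up on this interval.

**Theorem 4.** Each of the following holds with probability tending to one as $n\to\infty$.

1. If $W_0^1$ has independent $\mathcal N(0,1)$ entries and $\varepsilon>240/\sqrt{\log n}$, then $e_k$ does not tend to zero as $k\to\infty$.
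2. If $W_0^1=0$, then for all even $k$ larger than an absolute constant,
$$e_k+e_{k+1}\ge\min\Big\{\frac1{50},\ \big(c\,\varepsilon\sqrt{\min\{k,\log n\}}\big)^k\Big\}.$$

In both cases (3) holds with constant $R$ and $\lambda$, with probability tending to one. Note that:

- By part 1 and Theorem 2, the threshold for convergence is $\varepsilon\asymp1/\sqrt{\log n}$. In particular, under μP the hierarchy of this network diverges once the width is large enough.
- Part 2 matches Theorem 2 up to the constant in the base. For small fixed $\varepsilon$ and large width, it gives $e_k+e_{k+1}\ge e^{-C/\varepsilon^2}$ for all the orders it covers.

## 8 Conclusions and Future Directions

We have determined how the truncation error of the neural tangent hierarchy depends on the order, the width and the strength of feature learning. The hierarchy converges from the kernel regime to within a factor $\sqrt{\log n}$ of μP. Under μP with small $\varepsilon$ it can diverge, but it remains exponentially accurate when stopped at the right order.

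Several restrictions remain. We treat gradient flow and bounded activations, and we have not optimised the dependence on depth or sample size. The lower bounds are for one hidden layer, and the order-by-order bound uses a zero initial first layer. It would be useful to know whether a summation method recovers μP training exactly from the divergent hierarchy.

## Appendix A: The Algebra of Power Series

Cauchy–Schwarz gives $\sum_q|\alpha_q|\le\frac\pi{\sqrt6}|\alpha|$. Since $1+p+q\le(1+p)+(1+q)$, Young's convolution inequality then gives $|\alpha\alpha'|\le3|\alpha||\alpha'|$.

On the set where $|\alpha-\alpha_0|\le\rho$, define
$$\sigma(\alpha)=\sum_q\frac{\sigma^{(q)}(\alpha_0)}{q!}(\alpha-\alpha_0)^q.$$
As $3\kappa\rho=1/2$, the $q$th term is bounded by $C2^{-q}$ and has Lipschitz constant at most $C(q+1)2^{-q}$. So $\sigma$ is bounded and Lipschitz on this set. The same holds for $\sigma'$, whose terms carry an extra factor $O(q+1)$. The map $P$ is the projection onto this convex set, so it is 1-Lipschitz.

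We use two algebra homomorphisms. The dilation $D\alpha=\alpha(\zeta/2)$ is a contraction that preserves constant terms. Evaluation at $s\in[-1,1]$ has norm at most $\pi/\sqrt6$. Both commute with $\sigma$ and $\sigma'$ on the set above. For evaluation this holds because $|\alpha(s)-\alpha_0|<1/\kappa$, so the Taylor series of $\sigma$ converges to $\sigma$ there.

## Appendix B: Proof of Lemma 1

Let $m_j=mM^{L-j}$ with $M\ge1$. Until we choose $M,m,r_0$ in B.2, all constants are independent of them, provided that $m_1$ is sufficiently small and $r^2\le m$. We work on $\mathcal G$.

### B.1 Deterministic Estimates

Let $\mathcal K$ be the set of states with $\|W^j-W_0^j\|_F\le1$ for all $j\ge2$. On $\mathcal K$, these matrices and their transposes have norm at most $6$ on $\mathcal A^n$. The cut-offs give $|h_i^j|\le C$ and $|d_i^j|\le Cm_j$.

Writing $\Delta$ for the difference between two states in $\mathcal K$, we obtain
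$$\begin{aligned}\|\Delta h^j\|&\le C\|\Delta z^j\|,&\|\Delta z^j\|&\le C\|\Delta h^{j-1}\|+C\|\Delta\theta\|,\\ \|\Delta d^j\|&\le Cm_j\|\Delta z^j\|+C\|\Delta g^j\|,&\|\Delta g^{j-1}\|&\le C\|\Delta d^j\|+Cm_j\|\Delta\theta\|,\end{aligned}\tag{4}$$
with $\Delta h^0=0$ and $\Delta g^L=\Delta a$. Thus $F_b$ is $C$-Lipschitz on $\mathcal K$.

Under (2), each entry of $W^j$ with $j\ge2$ moves by at most $Cm_j/n$, and each row of $W^1$ by at most $Cm_1$. The flow therefore exists on $[0,1]$ and stays in $\mathcal K$. Since $\|a\|\le Cr$ and projections onto balls do not increase norms,
$$\|d^j\|,\quad\|F_b\|,\quad\|\theta(t)-\theta(0)\|,\quad\|h^j-h_0^j\|\ \le\ Cr.\tag{5}$$
Here $h_0^j$, and below $z_0^j$, denote initial values.

For $u,u'\in\mathcal U$, put $U(t)=\int_0^t(u-u')$ and $\operatorname{dist}(u,u')=\sup_t\|U(t)\|_1$. Along any trajectory, $t\mapsto F_b(\theta(t))$ is bounded by $Cr$ and is $Cr$-Lipschitz. Integration by parts therefore bounds $\int_0^t\sum_b(u_b-u_b')F_b(\theta)$ by $Cr\operatorname{dist}(u,u')$. By Grönwall's inequality, the two trajectories satisfy
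$$\|\Delta\theta(t)\|\le Cr\operatorname{dist}(u,u').\tag{6}$$

### B.2 Deleting a Neuron

Fix neuron $i$ in layer $j$. Define a second flow, marked with bars, by setting $\bar h_i^j=\bar d_i^j=0$ on every input. Its vectors $\bar h$ and $\bar d$ do not depend on the initial weights entering or leaving this neuron. The estimates of B.1 hold for this flow too.

At a common state, deletion changes each $h$ by at most $C/\sqrt n$ and each $d$ by at most $Cm_1/\sqrt n$. It therefore changes $F_b$ by at most $C(m_1+r^2)/\sqrt n$. Grönwall's inequality, followed by the equation for $a$, gives
$$\|\theta-\bar\theta\|\le Cm_1/\sqrt n,\qquad\|a-\bar a\|\le Cr^2/\sqrt n.$$

Below layer $j$, the two forward passes differ only through their states. Above layer $j$, their preactivations differ by at most $C/\sqrt n$, and the backward pass involves only the levels $m_{j+1},\dots,m_L$. Hence (4) gives
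$$\|h^{j-1}-\bar h^{j-1}\|\le Cm_1/\sqrt n,\qquad\|d^{j+1}-\bar d^{j+1}\|\le Cm_{j+1}/\sqrt n.\tag{7}$$

Define
$$X=\sum_{i'}(W_0^j)_{ii'}\big(\bar h^{j-1}-h_0^{j-1}\big)_{i'},\qquad Y=\sum_{i'}(W_0^{j+1})_{i'i}\,\bar d_{i'}^{j+1},$$
except that $X=0$ if $j=1$, and $Y=r\xi a_{0,i}$ if $j=L$. The rows and columns used here have Euclidean norm at most $3$. By (7), Cauchy–Schwarz and the bounds on the movement of individual weights,
$$|z_i^j-z_{0,i}^j|\le|X|+C_1m_1,\qquad|g_i^j|\le|Y|+\begin{cases}C_1m_{j+1},&j<L,\\C_1r^2,&j=L,\end{cases}$$
for a constant $C_1\ge1$.

Choose $M=2C_1$. Then choose $m$ small enough for B.1 and so that $C_1m_1\le\rho/2$. Finally choose $r_0$ with $C_1r_0^2\le m/2$.

Let $Z$ be the supremum of $|X|+|Y|$ at time $1$ over all inputs and all $u\in\mathcal U$. Earlier times are included, because a control may vanish from any time onwards. Throughout the flow,
$$|z_i^j-z_{0,i}^j|\le Z+\rho/2,\qquad|g_i^j|\le Z+m_j/2.$$
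Put $\tau=\min\{\rho,m\}/2$. Call the neuron exceptional if $Z>\tau$, and define
$$\beta(r)=\frac1n\sum_{\text{neurons}}Z^2\,\mathbf 1_{Z>\tau}.$$
Properties 1–3 follow.

### B.3 The Gaussian Supremum

Condition on all initial weights except those entering or leaving the neuron. Let $\mathcal G'\supseteq\mathcal G$ be the event that the bounds defining $\mathcal G$ hold once these weights are set to zero. It is determined by the conditioning, and on it (5) and (6) apply to the barred flow.

Conditionally, $X$ and $Y$ are centred Gaussian processes in $\mathcal A$, indexed by $u$. By (4)–(6), their root mean square norms are at most $Cr$, and those of their increments are at most $Cr\operatorname{dist}(u,u')$. The norm of a centred Gaussian element of a Hilbert space is sub-Gaussian, with parameter at most a constant times its root mean square. So $|X|$ and $|Y|$ have sub-Gaussian increments for the metric $Cr\operatorname{dist}$.

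The primitives of controls in $\mathcal U$ are 1-Lipschitz paths in $(\mathbb R^N,\|\cdot\|_1)$. On a time grid of spacing $\eta$, such a path can be followed to accuracy $\eta$ by choosing each increment from an $\eta$-net of the ball of radius $2\eta$. This net needs at most $5^N$ points. Hence the metric entropy of $\mathcal U$ at scale $\eta\le1$ is at most $CN/\eta$.

Dudley's tail bound [16, Theorem 8.1.6] states that, with probability at least $1-2e^{-s^2}$, the oscillation of a process with sub-Gaussian increments is at most a constant times the sum of the entropy integral and $s$ times the diameter. Here the entropy integral is at most $Cr\sqrt N$. A union bound over the inputs gives, on $\mathcal G'$,
$$\Pr\big[Z>Cr(\sqrt N+s)\big]\le Ce^{-s^2}.$$
Thus $\mathbb EZ^4\le CN^2$ and $\Pr[Z>\tau]\le\exp(CN-c/r^2)$. Cauchy–Schwarz and summation over the $Ln$ neurons complete the proof. ∎

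## Appendix C: Proof of Lemma 2

Both $|H_r|$ and $\ell^2|K(\theta^{\ell u})|$ are bounded by a constant; for the latter, see below. It therefore suffices to prove the bound $C\sqrt\beta$, where $\beta=\beta(r)$. Let $\theta$ be the cut-off flow at radius $r$, with vectors $z,h,g,d$.

**Neighbouring radii.** At a non-exceptional neuron, the cut-offs act as the identity on $z_i$ and $g_i$, and hence also on $Dz_i$ and $Dg_i$. Since $D$ commutes with $\sigma$ and $\sigma'$, the vectors
$$\sigma(PDz^j)-Dh^j,\qquad\sigma'(PDz^j)\odot\Pi_{m_j}Dg^j-Dd^j$$
are supported on the exceptional neurons. Their entries are bounded, so their norms are at most $C\sqrt\beta$.

Propagate these errors through (4). The vectors computed from the state $D\theta$ are then within $C\sqrt\beta$ of $Dh^j$ and $Dd^j$. So $D\theta$ satisfies the equation at radius $r/2$ up to an error $C\sqrt\beta$, and it has the correct initial value. By Grönwall's inequality it stays within $C\sqrt\beta$ of the solution at that radius. This bounds the first term.

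**The actual network.** Let $E$ be evaluation at $\ell/r$. Let $\hat\theta$ be the real flow with control $\ell u$, written with its readout weights multiplied by $\ell$. It satisfies (2) without cut-offs and with $r\zeta$ replaced by $\ell$.

While $\|\hat W^j\|_{\rm op}\le4$ for $j\ge2$, the vectors $\hat d^j$ and the speed of this flow are at most $C\ell$. After decreasing $r_0$ if necessary, these bounds hold on all of $[0,1]$.

Write $\Delta=\|\hat\theta-E\theta\|$. As above, the forward pass gives
$$\|\hat h^j-Eh^j\|+\|\sigma'(\hat z^j)-E\sigma'(Pz^j)\|\le C(\Delta+\sqrt\beta).$$
For the backward pass, use
$$\hat d^j-Ed^j=\sigma'(\hat z^j)\odot(\hat g^j-E\Pi_{m_j}g^j)+\big(\sigma'(\hat z^j)-E\sigma'(Pz^j)\big)\odot E\Pi_{m_j}g^j,$$
$$\hat g^{j-1}-Eg^{j-1}=\hat W^{j\top}(\hat d^j-Ed^j)+(\hat W^j-EW^j)^\top Ed^j.$$
The entries of $E\Pi_{m_j}g^j$ are bounded, so no entrywise bound on $\hat g^j$ is needed. Property 2 of Lemma 1 and downward induction on $j$ give $\|\hat d^j-Ed^j\|\le C(\Delta+\sqrt\beta)$.

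The velocities of $\hat\theta$ and $E\theta$ therefore differ by at most $C(\Delta+\sqrt\beta)$. Grönwall's inequality gives $\Delta\le C\sqrt\beta$, which bounds the second term. ∎

## Appendix D: Proof of Theorem 1

Let $r_p=2^{-p}r_0$. Apply Markov's inequality to Lemma 1 at each of these radii, using half of the exponent $c/r_p^2$ to sum the failure probabilities. With probability at least $1-\delta-Le^{-n/2}$, the event $\mathcal G$ holds and
$$\beta(r_p)\le\exp(C\nu-c/r_p^2)\qquad\text{for all }p\ge0.\tag{8}$$
This event does not depend on the control or on $k$. Put $b_p=\min\{1,\sqrt{\beta(r_p)}\}$.

Write $v=\ell u$ with $\ell>0$, and fix an entry of the kernel. Define the power series
$$G_p(\zeta)=H_{r_p}(\zeta/r_p),\qquad J_p=G_{p+1}-G_p.$$
By Lemma 2, their coefficients satisfy
$$\sum_q|G_{0,q}|\,r_0^q\le C,\qquad\sum_q|J_{p,q}|\,r_{p+1}^q\le Cb_p.\tag{9}$$
By (8) and property 3, $b_p=0$ for all large $p$. For such $p$, Lemma 2 shows that $G_p$ is the true Taylor series $G=\zeta^2\sum_q\Lambda_q[u]\zeta^q$.

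Let $T$ keep the terms of degree less than $k+2$. Choose $p_*$ with $r_{p_*+1}<\ell\le r_{p_*}$. Then
$$\ell^2K(\theta^{\ell u})-TG(\ell)=\big[\ell^2K(\theta^{\ell u})-G_{p_*}(\ell)\big]+(1-T)G_0(\ell)+\sum_{p<p_*}(1-T)J_p(\ell)-\sum_{p\ge p_*}TJ_p(\ell).$$
For $p<p_*$ we have $\ell\le r_{p+1}$, and only degrees at least $k+2$ occur. For $p\ge p_*$ we have $\ell>r_{p+1}$, and only smaller degrees occur. In both cases (9) bounds the term by $Cb_p(\ell/r_{p+1})^{k+2}$. By Lemma 2, the bracket satisfies the same bound with $p=p_*$. Therefore
$$\Big|K(\theta^v)-\sum_{q<k}\Lambda_q[v]\Big|\le C\ell^k\Big(r_0^{-k-2}+\sum_pb_p\,r_{p+1}^{-k-2}\Big).\tag{10}$$

To bound the sum, let $r_*=c_*/\sqrt{\nu+\min\{k,\log n\}}$ for a small constant $c_*$. The terms with $r_p\ge r_*$ are dominated by a geometric series with total at most $2(2/r_*)^{k+2}$. For $r_p<r_*$ there are two cases.

- If $k>\log n$, then (8) and property 3 give $b_p=0$.
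- If $k\le\log n$, then (8) gives $b_p\le\exp\big(-(k+2)r_*^2/r_p^2\big)\le(r_p/r_*)^{2(k+2)}$. These terms also total at most $2(2/r_*)^{k+2}$.

Thus (10) is at most $\ell^k\big(C\nu\min\{k,\log n\}\big)^{(k+2)/2}$. Since $k+2\le3k$ and $\min\{k,\log n\}\le2^k$, this is at most $(\Gamma_k\ell)^k$ when $C_0$ is large enough. ∎

## Appendix E: From Controls to Training

Throughout this appendix, $\ell=2\varepsilon R/\lambda$.

### E.1 A Stability Lemma

Consider two models with the same initial outputs. Each evolves by $\varepsilon\dot f_b=\sum_cK_{bc}v_c$ with its own control $v=\varepsilon(y-f)/N$. Their kernels $K[v]$ and $\tilde K[\tilde v]$ are determined by their controls up to the present time.

**Lemma 3.** Assume $\mathcal G$, (3) and $\Gamma\ell\le\lambda/100$. Suppose that all controls $v,\tilde v$ on a common interval, of length at most $\ell$, satisfy
$$|K[v]-K(\theta_0)|,\ |\tilde K[\tilde v]-K(\theta_0)|\le2\Gamma\ell,\qquad|K[v]-\tilde K[\tilde v]|\le(\Gamma\ell)^k+3\Gamma\|v-\tilde v\|_{L^1}.\tag{11}$$
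Then both training controls have length less than $\ell$ at all times, and the outputs differ by at most $CR\lambda^{-2}(\Gamma\ell)^k$.

*Proof.* Use the root mean square norm on the training set. While a control has length at most $\ell$, its kernel divided by $N$ is within $\lambda/2$ of the initial one in operator norm. The residual is then at most $Re^{-\lambda t/2}$, so the length is at most $\ell(1-e^{-\lambda t/2})$. The first claim follows by continuity.

Let $\Delta=f-\tilde f$ and $I(t)=\int_0^t\|\Delta\|$. We have
$$\dot\Delta=-\tfrac1N\tilde K\Delta+\tfrac1N(K-\tilde K)(y-f),\tag{12}$$
and $|K-\tilde K|\le(\Gamma\ell)^k+3\Gamma\varepsilon I(t)$. Hence $\frac{d}{dt}\|\Delta\|\le-\frac\lambda2\|\Delta\|+|K-\tilde K|\,Re^{-\lambda t/2}$. Integrating, and using that $I$ is nondecreasing,
$$\frac\lambda2I(t)\le\frac{2R}\lambda(\Gamma\ell)^k+3\Gamma\ell\,I(t).$$
It follows that $I(t)\le6R\lambda^{-2}(\Gamma\ell)^k$ and $|K-\tilde K|\le2(\Gamma\ell)^k$.

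Finally, integrate any row of (12), including the row for the test input. Since $|\tilde K|\le C$, this gives the result. ∎

### E.2 Proof of Theorem 2

Take $\Gamma=\Gamma_k$, $K[v]=K(\theta^v)$ and $\tilde K[v]=\sum_{q<k}\Lambda_q[v]$. The hypothesis says that $\Gamma\ell\le\lambda/100$. In particular $\ell\le r_0$.

Apply Theorem 1 at order $q$ to the control $sv$, and let $s\downarrow0$. This gives $|\Lambda_q[v]|\le(\Gamma\|v\|_{L^1})^q$ for $1\le q\le k$ and every $v$. Together with Theorem 1 at order $1$, it proves the first part of (11).

Each entry of $\Lambda_q$ is a homogeneous polynomial of degree $q$ on $L^1$. The polarisation inequality [17] states that the associated symmetric multilinear form has norm at most $q^q/q!\le e^q$ times that of the polynomial. Hence
$$|\tilde K[v]-\tilde K[\tilde v]|\le\sum_{q\ge1}q(e\Gamma)^q\ell^{q-1}\|v-\tilde v\|_{L^1}\le3\Gamma\|v-\tilde v\|_{L^1}.$$
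Adding Theorem 1 at order $k$ gives the second part of (11), so Lemma 3 applies.

Every tensor of the truncation is a finite sum of iterated integrals of a control of length less than $\ell$. So the truncation cannot blow up. ∎

### E.3 Proof of Theorem 3

Let $r=c/\sqrt{\nu\log n}$ and $s=\ell/r$. The hypothesis gives $s\le1/2$. Define $T_k\alpha=\sum_{q<k}\alpha_qs^q$, allowing $k=\infty$.

Consider the cut-off flow with $\xi=1$ and $\Theta=\Theta'=\zeta T_k$, for the given $k$ and also for $k=\infty$. By Lemma 1, the probability that $\mathcal G$ holds and either flow has an exceptional neuron is at most $Cn\exp(CN-c/r^2)$. This is at most $\delta$ if the constant defining $r$ is small. Assume from now on that $\mathcal G$ holds and that there are no exceptional neurons.

Undo the factor $r$ in the readout weights. The state then has the form $\theta_0+\zeta\psi$ with $\psi$ real, and
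$$\dot\psi=r\sum_bu_b\,T_k\mathbf V_b,\qquad\mathbf V_b=V_b(\theta_0+\zeta\psi).$$
The gradient of the Taylor model of order $k$ at $\theta_0+s\psi$ is $T_k\mathbf V_b$. So $\theta_0+s\psi$ is the trajectory of that model with control $\ell u$. For $k=\infty$ it is the trajectory of the network itself.

By B.1, $\|\mathbf V_b\|\le C$, and $\mathbf V_b$ is $(C/r)$-Lipschitz in the state of the cut-off flow. Its constant term is $V_b(\theta_0)$. Both kernels are therefore within $Cs$ of $K(\theta_0)$.

Now compare order $\infty$ with control $v$ and order $k$ with control $\tilde v$. Since $T_\infty-T_k$ has norm at most $2s^k$, Grönwall's inequality bounds the distance between the cut-off states by $Cr(s^k+\|v-\tilde v\|_{L^1}/\ell)$. The series $\mathbf V_b-\tilde{\mathbf V}_b$ has no constant term, so
$$\|T_\infty\mathbf V_b-T_k\tilde{\mathbf V}_b\|\le Cs^k+Cs\|\mathbf V_b-\tilde{\mathbf V}_b\|\le Cs^k+\frac Cr\|v-\tilde v\|_{L^1}.$$
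The kernels satisfy the same bound. For large $C_0$ we have $\Gamma_\infty\ge C/r$, so (11) holds with $\Gamma=\Gamma_\infty$. Lemma 3 completes the proof. ∎

## Appendix F: Case Study - Proof of Theorem 4

### F.1 From Errors to Coefficients

With one sample, training follows the integral curve of $V_1$. Along this curve each neuron satisfies
$$z'=a\operatorname{sech}^2z,\qquad a'=\tanh z.$$
Let $\phi(s)=\frac1n\sum_ia_i(s)\tanh z_i(s)$, with Taylor coefficients $\phi_q$ and Taylor polynomial $p_k$ of degree $k$. Then
$$\varepsilon f=\phi(s),\quad\dot s=\varepsilon(1-f),\qquad\varepsilon\tilde f^{(k)}=p_k(\tilde s),\quad\dot{\tilde s}=\varepsilon(1-\tilde f^{(k)}),$$
with $s(0)=\tilde s(0)=0$.

In both parts of the theorem, $\|a_0\|\le2$ and $|f(0)|\le1/2$ with probability tending to one. Then $0\le\phi'(s)\le1+(2+|s|)^2\le10$ for $|s|\le1$. For $t\le1$ it follows that $0\le s\le3/4$ and $1-f\ge e^{-10t}/2$. Hence $s(1)\ge\varepsilon/21$.

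Suppose that $e_k\le1/50$. Since $|\tilde s-s|\le\varepsilon e_k$, the function $\tilde s$ takes the value $s_*=\varepsilon/40$ at some time $t\le1$. At that time,
$$|p_k(s_*)-\phi(s_*)|\le\varepsilon|\tilde f^{(k)}-f|+|\phi(s)-\phi(\tilde s)|\le11\varepsilon e_k.$$
Comparing orders $k$ and $k+1$, we obtain in all cases
$$e_k+e_{k+1}\ge\min\Big\{\frac1{50},\ \frac{|\phi_{k+1}|}{440}\Big(\frac\varepsilon{40}\Big)^k\Big\}.\tag{13}$$

For a single neuron put $w=\cosh^2z$. Then $w'=2a\tanh z=(a^2)'$. So $\gamma=a^2-w$ is constant, the neuron contributes $w'/(2n)$ to $\phi$, and
$$w''=2+2\gamma/w^2.\tag{14}$$

### F.2 Gaussian First Layer

We claim that if $|z(0)|\le1$ and $\gamma\ge1$, the Taylor series of $w$ has radius less than $4/\sqrt\gamma$.

By (14), $w$ has a minimum at some real $s_1$. There $a\tanh z=0$ and $a^2=w+\gamma>0$, so $w(s_1)=1$. Between $0$ and $s_1$ we have $w\le\cosh^21$. Equation (14) then gives $\gamma s_1^2\le\cosh^41\,\sinh^21$, so $|s_1|\le3/\sqrt\gamma$.

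Suppose that $w$ were holomorphic on $|s|<4/\sqrt\gamma$. The identity $w^2w''=2w^2+2\gamma$ would hold there, so $w$ would have no zeros. For $0\le t\le1/\sqrt\gamma$, the function $Q(t)=w(s_1+\mathrm it)$ would solve
$$Q''=-2-2\gamma/Q^2,\qquad Q(0)=1,\quad Q'(0)=0.$$
It would be real by uniqueness, and would satisfy $0<Q\le1$. But then $Q(t)\le1-(1+\gamma)t^2$, which is negative at $t=1/\sqrt\gamma$. This proves the claim.

Call a neuron *large* if $|z(0)|\le1$ and $a(0)^2\ge\log n$. For large $n$ this has probability at least $n^{-2/3}$, and the series of a large neuron has radius less than $6/\sqrt{\log n}$. Call a neuron *small* if $|z(0)|,|a(0)|\le1$. This has constant probability. By Cauchy's existence theorem, the series of a small neuron has radius at least an absolute constant.

It remains to rule out cancellation between neurons. Work in the real vector space of power series modulo those of radius greater than $6/\sqrt{\log n}$. Generate each neuron by drawing two independent candidates and selecting one with a fair coin. Let $S$ be the number of neurons with one large and one small candidate. Then $S\to\infty$ in probability.

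Condition on all candidates and on the coins of the other neurons. The class of $\phi$ is then a fixed vector plus a randomly signed sum of $S$ nonzero vectors. Apply a linear functional that vanishes on none of these $S$ vectors. The Erdős–Littlewood–Offord theorem [18] states that a randomly signed sum of $S$ nonzero reals takes any given value with probability $O(S^{-1/2})$.

So, with probability tending to one, $\phi$ has radius at most $6/\sqrt{\log n}<\varepsilon/40$. The terms $\phi_{k+1}(\varepsilon/40)^k$ are then unbounded, and (13) proves part 1.

### F.3 Zero First Layer

Now $w(0)=1$, $w'(0)=0$ and $\gamma=a(0)^2-1$. Write $A(t)=1-w(\mathrm it)=\sum_{p\ge1}A_pt^{2p}$. By (14),
$$A''=2+\frac{2\gamma}{(1-A)^2}.$$
For $-1\le\gamma\le0$, Cauchy's existence theorem and Cauchy's estimates give $|A_p|\le C^p$.

For $\gamma\ge0$ all coefficients are nonnegative. We claim that $A_p\ge p(\gamma/15)^p$. This holds for $p=1,2$, since $A_1=1+\gamma$ and $A_2=\gamma A_1/3$. For $p\ge3$, keep only the term $6\gamma A^2$ on the right-hand side. By induction,
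$$2p(2p-1)A_p\ge6\gamma\sum_{q=1}^{p-2}A_qA_{p-1-q}\ge\gamma\,(\gamma/15)^{p-1}\,p(p-1)(p-2).$$
The claim follows because $15(p-1)(p-2)\ge2p(2p-1)$ for $p\ge3$.

For a standard Gaussian $a$ and $t\ge1$ we have $\Pr[a^2\ge t]\ge ce^{-0.6t}$. By Chernoff's bound and a union bound, the following holds with probability tending to one: for every integer $1\le t\le\log n$, at least a fraction $ce^{-t}$ of the neurons have $a(0)^2\ge t$.

Let $k=2p-2$ and $t=\lfloor\min\{k,\log n\}\rfloor$. The coefficient $\phi_{k+1}$ is $(-1)^{p+1}p$ times the average of $A_p$ over the neurons. Once $k$ and $n$ exceed absolute constants,
$$|\phi_{k+1}|\ge ce^{-2p}\Big(\frac{t-1}{15}\Big)^p-C^p\ge\Big(c\sqrt{\min\{k,\log n\}}\Big)^k.$$
Substituting this into (13) proves part 2. ∎
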